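# Finite-Sample Minimax-Regret Treatment Choice without a Known Bound on Interval Width

Claude

*Autonomous unpublished manuscript*

JEL classification: C44, C21.

## Abstract

Suppose a decision maker chooses between two treatments on the basis of $N_0$ control and $N_1$ treated reports, each an interval containing an outcome in $[0,1]$. Pavlov (2026) solves the minimax regret problem when the widths are known to be at most $h_0$ and $h_1$. We ask what this knowledge is worth. We construct a rule that takes no bound as an input, uses five additional reports per arm, and does at least as well as the known-bound minimax value for every $(h_0,h_1)$ at once. When both sample sizes exceed a large absolute constant, one additional report per arm is enough. Some additional data can be necessary: if $N_0=1$ and $N_1\ge3$, no rule is minimax for all bounds. The answer changes if the bounds restrict only mean widths. In balanced samples, coming within a factor $1+\varepsilon$ of $(h_0+h_1)/4$ for all bounds with $h_0+h_1\ge\underline H$, where $\underline H\le1/2$ and $\varepsilon\le1$, then takes a sample of order $\underline H^{-2}+\underline H^{-1}\log(1/\varepsilon)$. Under almost sure bounds, order $\underline H^{-2}$ suffices even for $\varepsilon=0$.

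## Introduction

When outcomes are reported in intervals, the analyst sees the width of every sampled report. She often does not know how wide a report can be in the population. Respondents may choose their own ranges, instruments differ in precision, and a rare coarse report may not appear in the sample at all.

Pavlov (2026) studies treatment choice from such data under known width bounds $h_0$ and $h_1$. For $h_0+h_1\ge1$, his Corollary 3.8 shows that a plug-in rule is exactly minimax regret. This rule makes no use of the bounds, so knowing them is worthless in that region. For $h_0+h_1<1$, his optimal rule solves an optimization problem that depends on the bounds.

In this paper, we study how far the first finding extends. We measure the price of not knowing the bounds by the number of additional reports per arm that one rule needs in order to match the known-bound minimax value for all bounds simultaneously. No approximation error is allowed. Substituting the largest observed width for the bound does not settle the question. That estimate is biased downward, it is correlated with the outcomes, and the optimal rule is not known to depend smoothly on the bounds.

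We obtain three results. First, the price is at most five for all sample sizes, and at most one when both samples are sufficiently large. The rules set aside a few pilot reports and resize every other report to the largest pilot width. Second, the price is positive when one arm has a single report and the other has at least three. In these designs the range $h_0+h_1\ge1$ cannot be extended to any lower cutoff, by the plug-in rule or any other. Third, if the bounds restrict mean widths instead, no finite sample attains $(h_0+h_1)/4$ for a whole range of bounds. For balanced samples and lower cutoffs of at most $1/2$, we determine up to constants the sample size needed to come close.

## Related literature

Minimax regret treatment choice from sample data was put forward by Manski (2004), and Stoye (2009) gives exact solutions for bounded outcomes. Under partial identification, Manski (2007) treats known population distributions. Stoye (2007, 2012) gives exact finite-sample rules for a given proportion of missing data or a given bound on bias. He also finds that the identification bound on regret can be reached with a finite sample. Lemma 1.1 below contains a version of that finding, for which we claim no novelty.

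Yata (2023) and Montiel Olea, Qiu, and Stoye (2026a) solve Gaussian problems, while Kido (2023) and Montiel Olea, Qiu, and Stoye (2026b) develop asymptotic theories. The exact solutions in this literature are tuned to one parameter space. The closest statement about a family of parameter spaces that we know of is Pavlov's Corollary 3.8. Adaptation to an unknown bias bound is studied for point estimation by Armstrong, Kline, and Sun (2025). Ma, Verchand, Gao, and Samworth (2026) study adaptive confidence intervals with missing data.

Several of our tools are standard: leave-one-out symmetrization, randomly shifted grids, the extremal property of Chebyshev polynomials, and inverse binomial sampling (Haldane, 1945). The use of Hadamard's convexity theorems for statistical lower bounds appears, for example, in Polyanskiy, Suresh, and Wu (2017).

## 1 Formulation

We use the model of Pavlov (2026). In arm $t\in\{0,1\}$, an outcome $Y_t$ is reported as $Z_t=[L_t,U_t]$, with $0\le L_t\le Y_t\le U_t\le1$. The sample contains $N_t\ge1$ i.i.d. reports from arm $t$, with distribution $Q_t$, and the two samples are independent. A state $s\in\mathcal S$ is a joint distribution of outcomes and reports.

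A rule $\delta$ is a measurable map from the sample to a treatment probability. Rules described through auxiliary randomization are understood to be averaged over it. With $\Delta=\mathbb E_s[Y_1-Y_0]$ and $\pi_\delta=\mathbb E_s[\delta]$, regret is
$$R(\delta,s)=[\Delta]_+(1-\pi_\delta)+[-\Delta]_+\pi_\delta .$$
Let $\ell_t=\mathbb E[L_t]$ and $u_t=\mathbb E[U_t]$, and put
$$a=\ell_1-u_0,\qquad b=u_1-\ell_0,\qquad q=(a+b)/2 .$$
Given $(Q_0,Q_1)$, the effect $\Delta$ can be any point of $[a,b]$. Write $\widehat a,\widehat b$ for the sample analogues.

Let $w(z)=u-l$ be the width of a report $z=[l,u]$. For $h=(h_0,h_1)\in[0,1]^2$, let $\mathcal S_h$ consist of the states with $w(Z_t)\le h_t$ almost surely, and define
$$V(h)=V_{N_0,N_1}(h)=\inf_\delta\sup_{s\in\mathcal S_h}R(\delta,s).$$
The function $V$ is nondecreasing. Throughout, $H=h_0+h_1$ and $n=\min\{N_0,N_1\}$.

In a *Bernoulli state* with parameters $(x,y)\in[-1,1]^2$, a treated report is $[1-h_1,1]$ with probability $(1+x)/2$ and $[0,h_1]$ otherwise. A control report is $[0,h_0]$ with probability $(1+y)/2$ and $[1-h_0,1]$ otherwise. We use two facts from Pavlov (2026).

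**(F1)** $V(h)\ge H/4$, with equality if $H\ge1$. In that case the plug-in rule $\widehat b_+/(\widehat b_++(-\widehat a)_+)$, with $0/0=1/2$, is minimax (Theorems 3.4 and 3.7, Corollary 3.8).

**(F2)** If $H<1$, then $V(h)$ is the minimum, over matrices in $[0,1]^{(N_0+1)\times(N_1+1)}$, of the maximal regret over Bernoulli states. A matrix gives the treatment probability as a function of the number of upper reports in each arm. Any minimizing matrix yields a minimax rule on $\mathcal S_h$ through an explicit continuous formula (Theorem 3.12).

The objective in (F2) is jointly continuous in the matrix and $h$. By the measurable maximum theorem, we can therefore fix minimax rules $\delta_h$ that are jointly measurable in $h$ and the sample. Putting treated outcomes at their upper endpoints and control outcomes at their lower endpoints gives
$$b\,(1-\pi_{\delta_h})\le V(h)\tag{1.1}$$
for all reporting distributions with widths at most $h$.

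**Definition.** The *price of adaptation* $K(N_0,N_1)$ is the least integer $k\ge0$ for which some rule $\delta$, based on $N_0+k$ and $N_1+k$ reports, satisfies
$$\sup_{s\in\mathcal S_h}R(\delta,s)\le V_{N_0,N_1}(h)\qquad\text{for all }h\in[0,1]^2 .$$

Thus $K=0$ means that one rule is minimax for all bounds. We also need some standard estimates.

**Lemma 1.1.**

*(i) $V(h)\ge1/(16\sqrt n)$ for all $h$.*

*(ii) If $\kappa\ge1$ and $n\ge2\kappa^2+1$, there is a rule with $2\pi_\delta-1=G_\kappa(q)$ in every state, where $G_\kappa$ is odd and*
$$1-e^{-\kappa q}\le G_\kappa(q)\le\kappa q,\qquad 0\le q\le1 .$$

*(iii) If $H>0$ and $n\ge8/H^2+1$, this rule with $\kappa=2/H$ has regret at most $H/4$ whenever $b-a\le H$. In particular, $V(h)=H/4$.*

## 2 Upper bounds on the price of adaptation

### 2.1 Resizing reports

Define the *anchor* of a report $z=[l,u]$ by $\phi(z)=l/(1-w(z))\in[0,1]$, with $\phi([0,1])=1/2$. For a list $A$ of pilot reports, let $w_A$ be their largest width and $\phi_A$ the average of their anchors. The *resized report* is
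$$z^A=\big[\,l-(w_A-w(z))\psi,\ \ u+(w_A-w(z))(1-\psi)\,\big],\qquad
\psi=\begin{cases}\phi(z),&w(z)\le w_A,\\ \phi_A,&w(z)>w_A.\end{cases}\tag{2.1}$$
A narrow report is enlarged according to its own anchor. A wide report is trimmed according to the anchors of the pilots.

**Lemma 2.1** (Resizing)**.** *The interval $z^A$ is a report of width $w_A$. For every $\alpha\in[\max\{w(z),w_A\},1]$, both $z$ and $z^A$ are contained in*
$$I(z,\alpha)=\big[(1-\alpha)\phi(z),\ (1-\alpha)\phi(z)+\alpha\big].$$

A trimmed report may fail to contain its outcome. Inequality (1.1) still applies to resized reports, since it concerns reporting distributions only.

### 2.2 Five additional reports for all sample sizes

Given $N_t+5$ reports in arm $t$, let $A_t$ consist of the first five. Resize the other $N_t$ and apply the minimax rule for the pilot widths:
$$\boxed{\ \delta^{\circ}=\delta_{(w_{A_0},\,w_{A_1})}\Big(\big(Z_{0,i}^{A_0}\big)_{i>5},\ \big(Z_{1,i}^{A_1}\big)_{i>5}\Big).\ }\tag{2.2}$$

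**Theorem 2.2** (Five reports suffice)**.** *Let $N_0,N_1\ge1$, and let $M_t$ be the largest width among the first six reports in arm $t$. For every state $s\in\mathcal S$,*
$$\boxed{\ R(\delta^\circ,s)\le\mathbb E_s\big[V_{N_0,N_1}(M_0,M_1)\big].\ }\tag{2.3}$$
*In particular, $K(N_0,N_1)\le5$.*

**Comments.**

1. For the idea, take six reports and let each in turn be resized by the other five. Only the widest is trimmed. At each end, the others are together enlarged by at least five times the trimmed amount. Since $V\ge H/4$, a unit of trimming costs at most five times what a unit of enlargement saves.

2. Inequality (2.3) requires no width restriction. If a report in arm $t$ is wider than $h_t$ with probability at most $\gamma$, regret is at most $V(h)+6\gamma$, because $V\le1/2$. The rule needs to know neither $h$ nor $\gamma$.

3. Implementation requires solving the problem in (F2) at most once, at the observed pilot widths.

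Apply the theorem to the sample sizes $N_t-5$ and use Lemma 1.1(iii) and (F1). This gives exact optimality with no additional data on a range that grows with the sample.

**Corollary 2.3.** *If $n\ge7$, a single rule based on $N_0$ and $N_1$ reports is minimax regret on $\mathcal S_h$ for every $h$ with $H\ge\sqrt{8/(n-6)}$.*

### 2.3 One additional report in large samples

With $N_t+1$ reports per arm, let $\eta=n^{-3/4}$ and choose one pilot in each arm, independently, as follows.

1. With probability $1/6$, put all reports in one cell. Otherwise draw $\Theta$ uniformly from $[0,1]$ and put a report $z$ in cell $\lfloor w(z)/\eta+\Theta\rfloor$.
2. Choose the pilot $P_t$ uniformly among the reports in the highest occupied cell.

Resize the other $N_t$ reports using $A_t=(P_t)$, and apply $\delta_{(w(P_0),w(P_1))}$.

**Theorem 2.4** (One report suffices in large samples)**.** *There is an absolute constant $n_0$ such that, if $n\ge n_0$, this rule has regret at most $V_{N_0,N_1}(h)$ on $\mathcal S_h$ for every $h$. Hence $K(N_0,N_1)\le1$ for $n\ge n_0$.*

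**Comments.**

1. The grid singles out a nearly widest report while usually ignoring very small differences in width. The selection bias is then small relative to the amount by which widths fall short of their bounds.

2. The constant $n_0$ delivered by the proof is far too large for applications. Theorem 2.2 is the result to use in practice.

## 3 A lower bound on the price of adaptation

The following identity shows that nearly optimal rules have little freedom when the identified interval is almost symmetric about zero.

**Lemma 3.1.** *Fix reporting distributions with $b-a=H>0$. Let $\xi=(a+b)/H$ and $G=2\pi_\delta-1$. The largest regret compatible with these distributions is*
$$\frac H4\Big(1-\xi^2+\max\big\{(1+\xi)(\xi-G),\ (1-\xi)(G-\xi)\big\}\Big).\tag{3.1}$$
*If it is at most $(1+\varepsilon)H/4$ and $|\xi|<1$, then*
$$|G-\xi|\le\frac{\xi^2+\varepsilon}{1-|\xi|}.\tag{3.2}$$

One consequence is that the plug-in rule cannot replace (2.2). Take $N_0=N_1$, $0<h_0=h_1<1/2$, and Bernoulli states with $x=y$. For the plug-in rule, $G$ is the mean of $\widehat\xi=(\widehat a+\widehat b)/H$ clipped to $[-1,1]$. At $\xi=0$ the score is proportional to $\widehat\xi$, and clipping has positive probability, so $dG/d\xi<1$. By (3.2), maximal regret exceeds $H/4$ at every sample size.

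In the smallest design, adaptation is free.

**Proposition 3.2.** *Let $N_0=N_1=1$ and $\widehat H=\widehat b-\widehat a$. The rule equal to $(1+\widehat a)/(2-\widehat H)$ when $\widehat H\le1$, and to $\widehat b/\widehat H$ otherwise, is minimax for every $h$. Hence $K(1,1)=0$. For $H<1$, the value is $1/(4(2-H))$.*

This fails once the second arm has three reports. Let $T_m$ be the Chebyshev polynomial of degree $m$.

**Theorem 3.3** (Exact adaptation can be impossible)**.** *Let $N_0=1$ and $N_1\ge3$, and let $m$ be the largest even integer less than $N_1$. Choose $\rho>1$ with $\rho T_m(\rho)<2$, and set*
$$h_0=\frac{\rho}{1+\rho},\qquad h_1=\frac1{1+\rho}.$$
*For every sufficiently small $\tau>0$, no rule is minimax regret on both $\mathcal S_{(h_0,h_1)}$ and $\mathcal S_{(h_0-\tau,h_1)}$. Hence*
$$\boxed{\ 1\le K(1,N_1)\le5.\ }$$

**Comments.**

1. Such a $\rho$ exists because $T_m(1)=1$. For $N_1\in\{3,4\}$, one can take $h=(11/21,10/21)$.

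2. Here $h_0+h_1=1$. In these designs, one rule is minimax for all $H\ge1$ by (F1), but none is minimax for all $H\ge1-\tau$.

3. Just below $H=1$, the minimax problem becomes one of polynomial extrapolation, and its solution oscillates like $T_m$. Nature exploits a trough of this oscillation by mixing control reports of two widths.

## 4 Bounds on mean width

Let $\overline{\mathcal S}_h\supseteq\mathcal S_h$ consist of the states with $\mathbb E[w(Z_t)]\le h_t$ for both $t$. When $h$ is known and $n\ge8/H^2+1$, both state spaces have minimax regret $H/4$, by (F1) and Lemma 1.1(iii). They differ when $h$ is unknown.

Let $N^{as}(\underline H,\varepsilon)$ be the least $N$ for which one rule, based on $N$ reports per arm, has regret at most $(1+\varepsilon)H/4$ on $\mathcal S_h$ for every $h$ with $H\ge\underline H$. Define $N^{mean}(\underline H,\varepsilon)$ in the same way using $\overline{\mathcal S}_h$.

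**Theorem 4.1.** *Let $0<\underline H\le1/2$. For $0\le\varepsilon\le1$,*
$$\frac1{64\underline H^2}\le N^{as}(\underline H,\varepsilon)\le\frac8{\underline H^2}+7.\tag{4.1}$$
*For $0<\varepsilon\le1$,*
$$\max\Big\{\frac1{64\underline H^2},\ \frac1{60\underline H}\log\frac1{225\varepsilon}\Big\}\le N^{mean}(\underline H,\varepsilon)\le\frac{43}{\underline H^2}+\frac{18}{\underline H}\log\frac1\varepsilon .\tag{4.2}$$
*Thus $N^{mean}(\underline H,\varepsilon)$ is within absolute constant factors of $\underline H^{-2}+\underline H^{-1}\log(1/\varepsilon)$, and $N^{mean}(\underline H,0)=\infty$.*

**Comments.**

1. If $n\ge33$, the known-bound value on $\overline{\mathcal S}_h$ is $H/4$ for all $H\ge1/2$. The price of adaptation to mean widths is therefore infinite in every such design.

2. By (3.2), exact optimality requires the slope of $\pi_\delta$ in $q$ to be $1/H$ at $q=0$. A mean width is linear in the reporting distribution, so its reciprocal has no unbiased estimator. An almost sure bound leaves slack whenever widths vary, and Section 2 uses that slack.

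## Conclusion

Knowing almost sure bounds on interval width is worth at most five reports per arm, and at most one in sufficiently large samples. It has positive value when one arm has a single report and the other has at least three. With at least 33 reports per arm, knowing bounds on mean width is worth more than any fixed number of additional reports.

We have not determined $K(N_0,N_1)$ for every design. Its maximum lies between one and five, and we do not know which large designs have price zero and which, if any, have price one.

## A Proofs

When bounding regret from above, we treat states with $\Delta>0$. The case $\Delta<0$ follows by interchanging the arms.

### A.1 Standard estimates

**Proof of Lemma 1.1.** (i) Let reports be exact. Let outcomes in the smaller arm be Bernoulli with mean $1/2\pm\gamma$, where $\gamma=1/(4\sqrt n)$, and let outcomes in the other arm equal $1/2$. By the Hellinger bound, the total variation distance between the two samples is at most
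$$\sqrt{1-(1-4\gamma^2)^n}\le2\gamma\sqrt n=1/2 .$$
The two regrets therefore sum to at least $\gamma/2$.

(ii) Pair treated and control reports. Let each pair vote for treatment with probability $(1+d)/2$, where $d$ is the treated midpoint minus the control midpoint. The votes are i.i.d. with mean $(1+q)/2$. For odd $j$, following the majority of $j$ votes gives
$$2\pi_\delta-1=c_j\int_0^q(1-y^2)^{(j-1)/2}\,dy,\qquad \frac1{c_j}=\int_0^{\pi/2}\cos^j\vartheta\,d\vartheta\le\int_0^\infty e^{-j\vartheta^2/2}d\vartheta\le\sqrt{2/j}.$$
Here $c_1=1$, and $c_j\ge\kappa$ for the largest odd $j\le n$. Hence some mixture of the rules for two consecutive odd numbers has $G_\kappa'(0)=\kappa$.

Its derivative has the form $(1-q^2)^i\big(\alpha+\alpha'(1-q^2)\big)$ with $\alpha,\alpha'\ge0$. This is nonincreasing on $[0,1]$, so $G_\kappa(q)\le\kappa q$. It is also log-concave, and therefore so is its tail integral $1-G_\kappa$. The tangent to $\log(1-G_\kappa)$ at zero gives $1-G_\kappa(q)\le e^{-\kappa q}$.

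(iii) Since $\Delta\le q+1/\kappa$, regret is at most $(H/4)(1+\kappa q)(1-G_\kappa(q))$. The product of the last two factors is at most $(1+\kappa q)e^{-\kappa q}\le1$ if $q\ge0$, and at most $1-\kappa^2q^2$ if $q<0$. □

### A.2 Five additional reports

**Proof of Lemma 2.1.** The width is immediate from (2.1). The intervals $I(z,\alpha)$ increase with $\alpha$, with $I(z,w(z))=z$ and $I(z,1)=[0,1]$. If $w(z)\le w_A$, then $z^A=I(z,w_A)$. Otherwise $z^A\subseteq z$. □

**Proof of Theorem 2.2.** For fixed pilots $A=(A_0,A_1)$, let $u_1(A_1)$ be the $Q_1$-mean of the upper endpoint of $z^{A_1}$. Let $\ell_0(A_0)$ be the $Q_0$-mean of the lower endpoint of $z^{A_0}$. Define
$$b(A)=u_1(A_1)-\ell_0(A_0),\qquad \overline V(A)=\mathbb E[V(M_0,M_1)\mid A],\qquad \omega(A)=\frac{\overline V(A)}{\max\{\overline V(A),b(A)\}} .$$
The function $\overline V$ is positive, depends only on $(w_{A_0},w_{A_1})$, and is nondecreasing in both. By monotonicity and (F1),
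$$\overline V(A)\ge V(w_{A_0},w_{A_1}),\qquad 4\overline V(A)\ge\mathbb E[M_t\mid A].\tag{A.1}$$

*Step 1: Conditioning on the pilots.* Given $A$, the resized reports are i.i.d. within arms, independent across arms, and have widths $w_{A_t}$. By (1.1) and (A.1), the conditional probability of not treating is at most $\omega(A)$. Since $\omega(A)b(A)\le\overline V(A)$,
$$R(\delta^\circ,s)\le b\,\mathbb E[\omega(A)]\le\mathbb E[\overline V(A)]-\mathbb E\big[\omega(A)(b(A)-b)\big].$$
It therefore suffices to prove
$$\mathbb E\big[\omega(A)(u_1(A_1)-u_1)\big]\ge0,\qquad \mathbb E\big[\omega(A)(\ell_0-\ell_0(A_0))\big]\ge0.\tag{A.2}$$
For the first inequality, fix $A_0$ and suppress it in the notation.

*Step 2: Comparing weights.* Let $B,B'$ be treated pilot lists with $w_{B'}\ge w_B$. By Lemma 2.1, $z^B$ and $z^{B'}$ lie in a common interval of length $\max\{w(z),w_{B'}\}$. Integrating over $z$ and using (A.1) gives $b(B')\le b(B)+4\overline V(B')$. As $\overline V(B')\ge\overline V(B)$,
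$$\frac1{\omega(B')}\le\max\Big\{1,\frac{[b(B)]_+}{\overline V(B)}+4\Big\}\le\frac1{\omega(B)}+4\le\frac5{\omega(B)}.\tag{A.3}$$

*Step 3: Symmetrization.* Let $z_1,\dots,z_6$ be i.i.d. from $Q_1$, and let $B_i$ be the list with $z_i$ removed. Let $g_i$ be the change in the upper endpoint of $z_i$ when it is resized by $B_i$. By exchangeability, the first expectation in (A.2), given $A_0$, equals $\frac16\mathbb E\sum_i\omega(B_i)g_i$.

Let $z_j$ be a widest report, and put $d=w(z_j)-w_{B_j}\ge0$. By (2.1),
$$g_j=-\frac d5\sum_{i\ne j}(1-\phi(z_i)),\qquad g_i=(w(z_j)-w(z_i))(1-\phi(z_i))\ge d\,(1-\phi(z_i))\quad(i\ne j).$$
Since $w_{B_i}\ge w_{B_j}$, inequality (A.3) yields
$$\sum_i\omega(B_i)g_i\ge d\sum_{i\ne j}(1-\phi(z_i))\Big(\omega(B_i)-\frac{\omega(B_j)}5\Big)\ge0 .$$
This proves the first inequality in (A.2). The second follows by fixing $A_1$, letting $g_i$ be the decrease in the lower endpoint, and replacing $1-\phi$ by $\phi$.

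Thus (2.3) holds. If $s\in\mathcal S_h$, then $M_t\le h_t$ almost surely, so the right side of (2.3) is at most $V(h)$. □

### A.3 One additional report

We first show that tighter bounds reduce minimax regret at a linear rate.

**Lemma A.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $h'\le h$ componentwise,*
$$V(h)-V(h')\ge c\,(H-H'),\qquad H'=h_0'+h_1'.$$

**Proof.** Let $\sigma=n^{-1/2}$. For $n\ge9$, Lemma 1.1(iii) gives $V(h)=H/4$ whenever $H\ge3\sigma$. Splitting the segment from $h'$ to $h$ if necessary, we may assume $H\le3\sigma$. Put $\tau=H-H'>0$ and $v=V(h)\ge\sigma/16$.

Take a state in $\mathcal S_{h'}$ and enlarge each report $z$ in arm $t$ to $I(z,h_t')$. From now on $q$ and $b=q+H'/2$ refer to the enlarged reports. We mix two rules.

The rule $\delta^1$ multiplies the deviation of each midpoint from $1/2$ by $1-2\tau$, forms an interval of width $h_t$ around the result, and applies $\delta_h$. These intervals lie in $[0,1]$, because $(1-2\tau)(1-h_t')\le1-h_t$ for large $n$. Their upper bound on the effect is $(1-2\tau)q+H/2\ge(1-2\tau)b+\tau/2$. By (1.1),
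$$R(\delta^1,s)\le\frac{v}{1-2\tau+\tau/(2b)} .$$
The rule $\delta^2$ chooses the arm with the larger average midpoint. The difference of these averages has mean $q$ and variance at most $\sigma^2/2$.

If $b\ge64\sigma$, then $q\ge b/2$, and Chebyshev's inequality gives $R(\delta^2,s)\le2\sigma^2/b\le v/2$. Also $R(\delta^1,s)\le v(1+3\tau)$ for large $n$.

If $b<64\sigma$, then $R(\delta^2,s)\le b\le2^{10}v$, and $R(\delta^1,s)\le v(1-2^{-9}\tau/\sigma)$ for large $n$.

Give $\delta^2$ the weight $\gamma=2^{-20}\tau/\sigma$. For large $n$ we have $3\tau\le\gamma/4$. In both cases the mixture then has regret at most $v(1-\gamma/4)\le v-2^{-26}\tau$. □

**Proof of Theorem 2.4.** Fix $h$ and $s\in\mathcal S_h$. Put
$$v=V(h),\qquad S_t=h_t-\mathbb E[w(Z_t)],\qquad S=S_0+S_1 .$$
We may assume $b>v$, since regret is at most $b$. For $P=(P_0,P_1)$, define $u_1(P_1)$, $\ell_0(P_0)$ and $b(P)$ as in Appendix A.2. This time let $\omega(P)=v/\max\{v,b(P)\}$.

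*Step 1: Selection bias.* Give the reports independent uniform marks, and order them first by cell and then by mark. The pilot is the top report. Condition on the cell partitions, the pilots and their marks. The other reports in arm $t$ are then i.i.d. from the distribution $Q_t^-$ of a report conditioned to rank below the pilot.

Let $r_t$ be the probability of ranking below the pilot. Given the partition, $r_t$ is distributed as the maximum of $N_t+1$ uniforms, so $(1-r_t)/r_t$ has mean $1/N_t$. Let $\lambda_t$ be the $Q_t$-mass outside the cell containing the width $h_t$. A shifted grid separates $w$ from $h_t$ with probability at most $(h_t-w)/\eta$, so $\mathbb E\lambda_t\le S_t/\eta$.

Let $\zeta_t$ be the total variation distance between $Q_t^-$ and $Q_t$. If the pilot is in the cell of $h_t$, then $\zeta_t=\lambda_t/r_t-\lambda_t$. Otherwise $r_t\le\lambda_t$ and $\zeta_t\le1-r_t$. In both cases $\zeta_t\le\lambda_t(1-r_t)/r_t$, and hence
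$$\mathbb E\zeta_t\le\frac{S_t}{n\eta}.\tag{A.4}$$

*Step 2: Conditional regret.* Let $\beta$ be the conditional probability of not treating. Put $\zeta=\zeta_0+\zeta_1$ and $D=\sum_t(h_t-w(P_t))\ge0$. The single-cell option gives $\mathbb ED\ge S/6$. By (1.1) and Lemma A.1,
$$\beta\,b(P)\le v-cD+\zeta.\tag{A.5}$$
We claim that
$$\beta b\le v-\omega(P)(b(P)-b)-cD/5+5\zeta.\tag{A.6}$$
Lemma 2.1 gives $|b(P)-b|\le H\le4v$. If $b(P)\ge v$, then $b/b(P)\in[1/5,5]$, and multiplying (A.5) by this ratio gives (A.6). If $b(P)<v$, then $\omega(P)=1$ and $\beta b\le\beta b(P)+b-b(P)$, which also gives (A.6). Taking expectations,
$$R\le v-\mathbb E\big[\omega(P)(b(P)-b)\big]-\frac{cS}{30}+\frac{5S}{n\eta}.\tag{A.7}$$

*Step 3: The resizing term.* Fix $P_0$, and write $\omega(z)$ for the weight when $P_1=z$. By Lemma 2.1 with $\alpha=h_1$, any two reports of width at most $h_1$ satisfy
$$|u_1(z)-u_1(z')|\le h_1-\min\{w(z),w(z')\}\le4v .$$
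Since $1/\omega=\max\{1,b(P)/v\}$, it follows that
$$\omega(z)\le5\,\omega(z'),\qquad|\omega(z)-\omega(z')|\le\frac{(h_1-w(z))+(h_1-w(z'))}v.\tag{A.8}$$

Let $g(z,z')$ be the change in the upper endpoint of $z$ when it is resized by $z'$. It equals $w(z')-w(z)$ times one minus the anchor of the narrower report. In particular, $g(z,z')=-g(z',z)$.

Let $P^*$ be the pilot chosen with a shifted grid, and let $Z,Z'$ be independent fresh draws from $Q_1$. Then
$$\mathbb E\big[\omega(P_1)(u_1(P_1)-u_1)\big]=\tfrac16\mathbb E[\omega(Z')g(Z,Z')]+\tfrac56\mathbb E[\omega(P^*)g(Z,P^*)].\tag{A.9}$$
Given the grid, consider a cell over which the cumulative $Q_1$-mass rises from $F_-$ to $F_+$. The density of $P^*$ with respect to $Q_1$ on this cell is
$$\frac{F_+^{N_1+1}-F_-^{N_1+1}}{F_+-F_-}.$$
It is constant within cells and nondecreasing across them. We use this grid to split both terms of (A.9).

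- *The two reports share a cell.* On this event each pair is exchangeable and $|g|\le\eta$. Averaging over the two orders and using (A.8), the total contribution is at least $-\eta S_1/v$.
- *$Z$ is in a higher cell than $P^*$.* These cells have $Q_1^-$-mass zero, and so $Q_1$-mass at most $\zeta_1$. By (A.4), the contribution is at least $-S_1/(n\eta)$.
- *$Z$ and $Z'$ are in different cells.* Let $\Gamma\ge0$ be the expectation of $g(Z,Z')$ times the indicator that $Z$ is in the lower cell. Let $\bar\omega$ be the supremum of $\omega$ over reports of width at most $h_1$. By antisymmetry, the contribution is at least $-\bar\omega\Gamma/6$.
- *$Z$ is in a lower cell than $P^*$.* The product of $g(Z,P^*)$ and the indicator of this event is a nonnegative, nondecreasing function of $w(P^*)$. Given the grid, $w(P^*)$ stochastically dominates $w(Z')$. By (A.8), the contribution is at least $\frac56\cdot\frac{\bar\omega}5\Gamma=\bar\omega\Gamma/6$.

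The last two bounds cancel, so (A.9) is at least $-S_1(\eta/v+1/(n\eta))$. The same argument applies to the control arm, with $\phi$ in place of $1-\phi$. Substituting into (A.7) and using $v\ge1/(16\sqrt n)$,
$$R\le v-S\Big(\frac c{30}-\frac6{n\eta}-\frac\eta v\Big)\le v-S\Big(\frac c{30}-22\,n^{-1/4}\Big).$$
This is at most $v$ once $n$ exceeds an absolute constant. □

### A.4 The lower bound

**Proof of Lemma 3.1.** The effect ranges from $(H/2)(\xi-1)$ to $(H/2)(\xi+1)$. The largest regret is therefore $(H/4)\max\{(1+\xi)(1-G),(1-\xi)(1+G)\}$, which equals (3.1). For $|\xi|<1$, the maximum in (3.1) is at least $(1-|\xi|)|G-\xi|$. □

**Proof of Proposition 3.2.** Let $H<1$. Then $1-\delta=(1-\widehat b)/(2-\widehat H)\le(1-\widehat b)/(2-H)$, so regret is at most $b(1-b)/(2-H)\le1/(4(2-H))$.

For the converse, take the Bernoulli states $x=y=\pm\gamma$, where $\gamma=(1-H)/(2-H)$. They admit effects $\pm1/2$, and their sample distributions are at total variation distance $\gamma$. Under any rule, the two regrets sum to at least $(1-\gamma)/2=1/(2(2-H))$.

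Now let $H\ge1$. If $\widehat H\le1$, then $\delta\ge\widehat b_+$. Otherwise $\widehat b>0$ and $\delta=\widehat b/\widehat H$. In both cases $\delta\ge\widehat b/H$, so regret is at most $b(1-b/H)\le H/4$. □

**Proof of Theorem 3.3.** Write $N=N_1$, $\mu=1/T_m(\rho)<1$, and $f(x)=\mu T_m(\rho x)$. Then $f(\pm1)=1$ and $|f|\le1$ on $[-1,1]$. Since $h_0+h_1=1$, a Bernoulli state for the bounds $(h_0-\tau,h_1)$ has
$$\xi=\frac{h_0x+(h_1+\tau)y}{1-\tau}.$$
On these states, any rule has $G=2\pi_\delta-1$ equal to a polynomial that is affine in $y$ and of degree at most $N$ in $x$. Constants in $O(\cdot)$ may depend on $N$ and $\rho$.

*Step 1: An upper bound on the value.* Consider
$$G=\xi\Big(1-\frac{2\tau}{1+\tau}f(x)\Big).$$
Because $m+1\le N$, this polynomial corresponds to a unique real matrix $(d_{jk})$, which depends continuously on $\tau$. At $\tau=0$, the numbers $2d_{jk}-1$ are $h_0(2k/N-1)\pm h_1$. They lie in $(-1,1)$ except at two corners, where for every $\tau$ they equal $G(1,1)=1$ and $G(-1,-1)=-1$. The matrix is therefore feasible for small $\tau$.

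By (3.1), its regret exceeds $(1-\tau)/4$ by a relative amount of at most
$$2\tau|f(x)|\,|\xi|(1+|\xi|)-\xi^2 .$$
This is positive only if $|\xi|=O(\tau)$. In that case $|x|\le1/\rho+O(\tau)$, and so $|f(x)|\le\mu+O(\tau)$. Completing the square and applying (F2) gives
$$V(h_0-\tau,h_1)\le\frac{1-\tau}4(1+\varepsilon_\tau),\qquad\varepsilon_\tau=\mu^2\tau^2+O(\tau^3).\tag{A.10}$$

*Step 2: The form of a minimax rule.* Suppose that, along a sequence $\tau\downarrow0$, some rule is minimax for both pairs of bounds. Reflecting all reports about $1/2$ and reversing the decision preserves this property, and so does averaging. We may therefore assume $G(-x,-y)=-G(x,y)$. On Bernoulli states for the narrower bounds, eliminating $y$ gives
$$G_\tau=\xi+\xi\,e(x)+r(x),$$
where $e$ is even of degree at most $N$, and $r$ has degree at most $N+1$.

For $|x|\le1/\rho$, every $\xi\in[-\tau,\tau]$ is feasible. Applying (3.2) and (A.10) at $\xi=0$ gives $|r(x)|\le\varepsilon_\tau$ on this interval. All coefficients of $r$ are therefore $O(\tau^2)$. Since $G_\tau$ has no $x^{N+1}$ term, the coefficient of $x^N$ in $e$ is also $O(\tau^2)$. Applying (3.2) at $\xi=\pm\mu\tau$ and subtracting gives
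$$|e(x)|\le2\mu\tau+O(\tau^2),\qquad|x|\le1/\rho .$$
Finally, $G_\tau(1,1)\le1$ gives $e(1)\le-2\tau+O(\tau^2)$.

Along a subsequence, $-e/(2\tau)$ thus converges to an even polynomial $\widetilde f$ of degree at most $m$. It satisfies $|\widetilde f|\le\mu$ on $[-1/\rho,1/\rho]$ and $\widetilde f(1)\ge1$.

Express $\widetilde f(1)$ by Lagrange interpolation at the $m+1$ points of $[-1/\rho,1/\rho]$ where $f$ alternates between $\mu$ and $-\mu$. The interpolation weights are nonzero and have the same signs as $f$ at those points. Hence $\widetilde f(1)\le f(1)=1$, with equality only if $\widetilde f=f$. We conclude that
$$G_\tau=\xi\,(1-2\tau f(x))+o(\tau).\tag{A.11}$$

For the wider bounds, (F1) allows us to take $\varepsilon=0$ in (3.2). This forces the corresponding $e$ and $r$ to vanish on $(-1/\rho,1/\rho)$, and hence identically. On Bernoulli states for these bounds, the same rule therefore has $G_0=h_0x+h_1y$.

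*Step 3: A state with two widths.* Since $m\ge2$ is even, there is an $x^*\in(-1/\rho,0]$ with $f(x^*)=-\mu$. Put
$$y^*=-\rho x^*,\qquad p=\frac{1-y^*}2>0,\qquad\lambda=h_1(1+y^*)\ge h_1 .$$
Then $G_0(x^*,y^*)=0$ and $G_0(x^*,-1)=-\lambda$.

Let the treated reports be Bernoulli with parameter $x^*$, with outcomes at their upper endpoints. Let the control report be $[0,h_0]$ with probability $1-p$ and $[1-h_0+\tau,1]$ with probability $p$, with the outcome at its lower endpoint. This state belongs to $\mathcal S_{(h_0,h_1)}$ and has $\Delta=1/2-p\tau$. Conditioning on the single control report and using (A.11),
$$2\pi_\delta-1=p\big(G_\tau(x^*,-1)-G_0(x^*,-1)\big)=-p\tau(1+\lambda+2\mu\lambda)+o(\tau).$$
Its regret is therefore
$$\frac14\Big(1+p\tau\big(\lambda(1+2\mu)-1\big)+o(\tau)\Big).$$
By assumption $2\mu>\rho$, so $\lambda(1+2\mu)>h_1(1+\rho)=1$. For small $\tau$, regret exceeds $1/4=V(h_0,h_1)$, a contradiction. □

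### A.5 Bounds on mean width

**Proof of Theorem 4.1.** Lemma 1.1(i) requires $(1+\varepsilon)\underline H/4\ge1/(16\sqrt N)$. This gives the lower bound $1/(64\underline H^2)$ in both displays. The upper bound in (4.1) follows from Corollary 2.3.

*Upper bound in (4.2).* Put $L=\lceil4/\underline H\rceil$, $r=\lfloor4\log(1/\varepsilon)\rfloor+1$, and $\theta=(b-a)/2$. Let each of $rL$ pairs of reports produce a success with probability equal to the average of its two widths. The successes are i.i.d. with mean $\theta$.

Let $T$ be the time of the $r$th success in an infinite continuation of this sequence. Then $\widehat\kappa=\min\{T/r,L\}\ge1$ is observable. Apply the rule of Lemma 1.1(ii), with $\kappa=\widehat\kappa$, to $2L^2+1$ further pairs. Since $\underline H\le1/2$ and $L\le4.5/\underline H$, the total number of pairs is at most the bound in (4.2).

Let $\theta_*=\max\{\theta,\underline H/2\}$. It suffices to show that $2R\le(1+\varepsilon)\theta_*$. If $q<0$, then $\Delta>0$ implies $\theta>|q|$. As $\mathbb E\widehat\kappa\le1/\theta$,
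$$2R\le(\theta-|q|)(1+|q|/\theta)\le\theta .$$

Let $q\ge0$. The variable $T$ is stochastically decreasing in the success probability, so
$$2R\le(q+\theta_*)\,\mathbb E_{\theta_*}e^{-\widehat\kappa q}\le(q+\theta_*)\Big(\mathbb E_{\theta_*}e^{-qT/r}+e^{-Lq}\,\mathbb P_{\theta_*}(T>rL)\Big).$$
Since $T/r$ is an average of geometric variables, Jensen's inequality gives
$$\mathbb E_{\theta_*}e^{-qT/r}\le\frac{\theta_*}{e^q-1+\theta_*}\le\frac{\theta_*}{q+\theta_*}.$$
Since $L\theta_*\ge2$, we have $(q+\theta_*)e^{-Lq}\le\theta_*$, and the Chernoff bound gives $\mathbb P_{\theta_*}(T>rL)\le e^{-r/4}\le\varepsilon$. The claim follows.

*Remaining lower bound in (4.2).* We may assume $0<\varepsilon\le1/225$. Let the reports $[0,1]$, $[1,1]$ and $[0,0]$ have probabilities
$$\theta,\qquad\frac{1-\theta}2+\xi\theta,\qquad\frac{1-\theta}2-\xi\theta$$
in the treated arm, and the same probabilities with $\xi=0$ in the control arm. For $\theta\in[\underline H/2,\underline H]$ and $|\xi|\le1/2$, these define states in $\overline{\mathcal S}_{(\theta,\theta)}$ with $b-a=2\theta$ and $(a+b)/(b-a)=\xi$.

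For a rule meeting the requirement, $G(\theta,\xi)=2\pi_\delta-1$ is a polynomial. Define
$$F(\theta)=1-\frac{G(\theta,\sqrt\varepsilon)-G(\theta,0)}{\sqrt\varepsilon}.$$
Then $F(0)=1$, and (3.2) gives $|F|\le5\sqrt\varepsilon$ on $[\underline H/2,\underline H]$.

Now let $\theta$ and $\xi$ be complex, with $|\xi|\le1$. The moduli of the three probabilities sum to at most $1+4|\theta|$ in the treated arm and $1+2|\theta|$ in the control arm. Hence $|G|\le e^{6N|\theta|}$, and the Schwarz lemma in $\xi$ yields $|F(\theta)|\le3e^{6N|\theta|}$.

Substitute $\theta=\underline H(6+\zeta+\zeta^{-1})/8$, and let $\nu=3+2\sqrt2$. The circle $|\zeta|=1$ maps onto $[\underline H/2,\underline H]$, and $\zeta=-\nu$ maps to zero. On $|\zeta|=\nu^2$ we have $|\theta|\le5\underline H$. Hadamard's three-circles theorem, with radii $1$, $\nu$ and $\nu^2$, gives
$$1=|F(0)|^2\le15\sqrt\varepsilon\,e^{30N\underline H}.$$
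Rearranging gives the bound. A rule meeting the requirement at $\varepsilon=0$ would meet it at every $\varepsilon>0$, so $N^{mean}(\underline H,0)=\infty$. □
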